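\documentclass[12pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{On a direct proof of Stein-type dominance\\ for the larger location parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garg, Patra and Misra showed that, under a monotone likelihood ratio condition,
a Stein-type truncation improves equivariant estimators of the larger of two
location parameters. We prove their theorem by integrating the likelihood ratio
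inequality once. This shows that the cost of truncating, relative to the gain,
is greatest when the two parameters are equal, and in that case truncation helps
by definition. The proof needs no auxiliary lemma, no derivative and no
minimizer of the conditional risk at unequal parameters. It covers nonconvex
bowl-shaped losses, and it identifies all parameter values at which the
improvement is strict. The same inequality yields their theorems on a
Kubokawa-type class of estimators and on generalized Pitman closeness.
\end{abstract}

\section{Introduction}

Work on the estimation of ordered location parameters falls into two parts,
according to whether the ordering is known. For a known ordering, general
dominance results have been given by \citet{KS94}, \citet{GM21,GM23} and
\citet{HK22}, among others. For an unknown ordering, \citet{BC68} examined the
minimaxity and admissibility of natural estimators of the larger parameter under
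squared error loss. \citet{GPM23} treated this second problem for general
location families and a general loss. Their main result (Theorem 2.1 there) is
that an equivariant estimator is improved by a truncation in the style of
\citet{St64}.

Their proof follows the orbit-by-orbit method of \citet{BZ74}. For every value of
the parameter, the minimizer of the conditional risk is expressed as the root of
an equation. These roots are compared by means of a stochastic ordering, and the
comparison of roots is then turned back into a comparison of risks. The closest
other argument known to us is that of \citet[Theorems 2.1.1 and 2.1.2]{GM21} for
a known ordering. It has the same plan, with a sign-change lemma for the
derivative of the loss in place of the stochastic ordering. The purpose of this
note is to show that the two risks can be compared directly, without passing
through these minimizers.

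The underlying principle is classical: a monotone likelihood ratio preserves a
single change of sign \citep{KR56}. Applying it to differences of payoffs instead
of derivatives is standard in monotone comparative statics \citep{At02}. The
product form that we use is a weighted version of a familiar description of the
likelihood ratio order \citep[Section 1.C]{SS07}. We claim no novelty for the
principle, only for the resulting short proof. None of these results is assumed
below.

We keep the setting of \citet{GPM23}. The observations $X_1,X_2$ are independent,
and $X_i$ has density $f(x-\theta_i)$, where $f$ is known and
$\bt=(\theta_1,\theta_2)\in\R^2$ is not. Subscripts $(1)$ and $(2)$ indicate the
minimum and the maximum of a pair, and we write
\[
U=X_{(2)}-X_{(1)},\qquad Z=X_{(2)}-\theta_{(2)},\qquad
\theta=\theta_{(2)}-\theta_{(1)}\ge 0 .
\]
An estimator $\delta$ of $\theta_{(2)}$ has risk
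$R(\bt,\delta)=E_{\bt}[W(\delta-\theta_{(2)})]$, where $W:\R\to[0,\infty)$. The
following conditions on $W$ will appear.
\begin{itemize}
\item[\textbf{(C1)}] $W$ decreases strictly on $(-\infty,0)$, increases strictly
on $(0,\infty)$, and $W(0)=0$.
\item[\textbf{(C2)}] $W$ is convex.
\item[\textbf{(C3)}] The risks and other integrals of $W$ under consideration are
finite.
\end{itemize}
\citet{GPM23} express (C2) as monotonicity of $W'$, and their (C3) also permits
differentiation under the integral sign. Our proof of the main theorem uses
neither property.

The estimators that are symmetric in $X_1,X_2$ and equivariant under a common
shift are
\[
\delta_\phi=X_{(2)}-\phi(U),\qquad \phi:[0,\infty)\to\R .
\]
As usual, functions that define estimators are understood to be measurable. The
natural estimator is $\delta_{c_0}=X_{(2)}-c_0$, where $c_0$ minimizes
$\int W(z-c)f(z)\,dz$. Integrals without limits are over $\R$. Since either
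population may supply the larger observation, $(Z,U)$ has density
\begin{equation}\label{density}
h_\theta(z,u)=f(z+\theta)f(z-u)+f(z)f(z-u+\theta),\qquad z\in\R,\ u>0 .
\end{equation}

Section \ref{sec2} contains the main theorem and its complete proof. The
remaining material consists of by-products: a Kubokawa-type class in Section
\ref{sec21}, particular losses in Section \ref{sec3}, Pitman closeness in Section
\ref{sec4}, and two examples with nonconvex loss in Section \ref{sec5}.

\section{Inadmissibility of the natural estimator}\label{sec2}

Two assumptions are needed. The first is the monotone likelihood ratio property
of the location family, and the second defines the point of truncation.
\begin{itemize}
\item[(A)] $f(x+\theta)f(y)\ge f(x)f(y+\theta)$ whenever $x<y$ and $\theta\ge0$.
\item[(B$_0$)] For each $u>0$ with $\int f(z)f(z-u)\,dz>0$, the function
\[
c\longmapsto\int W(z-c)f(z)f(z-u)\,dz
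\]
has a unique minimizer $c(u)$.
\end{itemize}
At any other $u$ we set $c(u)=+\infty$, so that no truncation takes place there.

Assumption (B) of \citet{GPM23} requires that
$\int W(z-c)h_\theta(z,u)\,dz$ have a unique minimizer $c(\theta,u)$ for all
$\theta\ge0$ and $u>0$, this being also the unique root of
$\int W'(z-c)h_\theta(z,u)\,dz=0$. The case $\theta=0$ gives (B$_0$), with
$c(u)=c(0,u)$. Their Theorem 2.1 is therefore contained in the following one.

\begin{theorem}\label{main}
Assume (A), (B$_0$), (C1) and (C3). Given $\phi$, let
$\phi_0(u)=\min\{\phi(u),c(u)\}$. Then
\[
R(\bt,\delta_{\phi_0})\le R(\bt,\delta_\phi)\qquad\text{for all }\bt\in\R^2,
\]
and the inequality is strict exactly when $P_{\bt}(\phi(U)>c(U))>0$.
\end{theorem}

\begin{proof}
The two estimators differ only when $U$ lies in $S=\{u>0:\phi(u)>c(u)\}$. Fix
$u\in S$, put $a=c(u)<b=\phi(u)$, and drop $u$ from the notation. When $Z=z$,
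truncation reduces the loss by
\[
D(z)=W(z-b)-W(z-a).
\]
By (C1), $D$ is positive on $(-\infty,a]$, strictly decreasing on $[a,b]$ and
negative on $[b,\infty)$. So $D$ is positive to the left of some point $s$ and
negative to its right. Thus $\int Dh_\theta=G_\theta-L_\theta$, where
\begin{equation}\label{GL}
G_\theta=\int_{-\infty}^{s}|D(x)|\,h_\theta(x)\,dx,\qquad
L_\theta=\int_{s}^{\infty}|D(y)|\,h_\theta(y)\,dy
\end{equation}
are the gain and the cost of truncating. Assumption (B$_0$) gives $G_0>L_0$.

Write $g(z)=f(z-u)$. Both $f$ and $g$ satisfy (A), so for $x<y$,
\begin{equation}\label{cross}
\begin{split}
h_\theta(x)h_0(y)-h_0(x)h_\theta(y)
={}&2g(x)g(y)\,[f(x+\theta)f(y)-f(x)f(y+\theta)]\\
&+2f(x)f(y)\,[g(x+\theta)g(y)-g(x)g(y+\theta)]\ \ge\ 0 .
\end{split}
\end{equation}
Multiplying by $|D(x)D(y)|$ and integrating over $x<s<y$, we get
\begin{equation}\label{key}
G_\theta L_0\ \ge\ G_0L_\theta .
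\end{equation}
Hence $L_\theta\le(L_0/G_0)\,G_\theta$, with $L_0/G_0<1$. So $G_\theta>L_\theta$
unless both are zero, and both are zero exactly when the density
$\int h_\theta(z,u)\,dz$ of $U$ vanishes at $u$. Both assertions follow, because
\[
R(\bt,\delta_\phi)-R(\bt,\delta_{\phi_0})=\int_S(G_\theta-L_\theta)\,du .\qedhere
\]
\end{proof}

The choice $\phi\equiv c_0$ gives the inadmissibility of the natural estimator.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, if $P_{\bt}(c(U)<c_0)>0$ for some
$\bt$, then $\delta_{c_0}$ is dominated by $X_{(2)}-\min\{c_0,c(U)\}$.
\end{corollary}

\begin{remark}
The proof in \citet{GPM23} has six steps:
\begin{enumerate}
\item introduce the conditional laws and their minimizers $c(\theta,u)$ for all
$\theta\ge0$;
\item differentiate under the integral to describe the minimizers as roots;
\item show that the ratio of the conditional densities is monotone;
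\item apply to $W'$ the theorem that likelihood ratio order implies an ordering
of the means of increasing functions;
\item deduce that $c(\theta,u)\le c(0,u)$;
\item use the monotonicity of the conditional risk beyond its minimizer.
\end{enumerate}
Only the third step remains above, in the form \eqref{cross}. The other five are
replaced by the sign pattern of $D$ and one integration. This is why convexity,
differentiability and assumption (B) for $\theta>0$ can be dropped. Since we never
divide by a density, no separate argument is needed when $h_\theta$ and $h_0$ have
different supports, as they do in the exponential model.
\end{remark}

\begin{remark}
The proof applies unchanged to $k$ independent observations with densities
$f_i(x-\theta_i)$, each $f_i$ satisfying (A). Put $V=(X_i-X_1)_{i\le k}$ and
$\lambda_i=\max_j\theta_j-\theta_i\ge0$. The shift equivariant estimators of
$\max_j\theta_j$ are $X_1-\phi(V)$. The pair $(X_1-\max_j\theta_j,V)$ has density
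$h_\lambda(z,v)=\prod_i f_i(z+v_i+\lambda_i)$, where $v_1=0$, and the inequality
in \eqref{cross} is the product of $k$ instances of (A). So Theorem \ref{main}
holds with $V$ in place of $U$, where $c(v)$ is the minimizer of
$\int W(z-c)h_0(z,v)\,dz$, assumed unique as in (B$_0$).
\end{remark}

\begin{remark}\label{reuse}
The derivation of \eqref{key} is valid whenever
$h_\theta(z)=f(z+\theta)g(z)+f(z)g(z+\theta)$ with $f,g\ge0$ satisfying (A), for
any point $s$ and any nonnegative weight in place of $|D|$. We use this twice
below.
\end{remark}

\subsection{A class of dominating estimators}\label{sec21}

Let $F$ be the distribution function of $f$. Let $\delta_{b_0}=X_{(2)}-b_0$, where
$b_0$ minimizes $\int W(z-b)F(z)f(z)\,dz$. For convex $W$, we take $W'$ to be the
right derivative. The next statement is Theorem 2.5 of \citet{GPM23}. Like theirs,
our proof writes the risk difference as an integral, following \citet{Ku94}. We
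integrate over the values of $\phi$, which allows $\phi$ to have jumps.

\begin{theorem}\label{kubo}
Assume (A) and (C1)--(C3), and suppose that
\begin{itemize}
\item[(i)] $\phi$ is nondecreasing,
\item[(ii)] $\phi(t)\to b_0$ as $t\to\infty$,
\item[(iii)] $\int W'(z-\phi(t))\,[F(z)-F(z-t)]f(z)\,dz\le0$ for all $t>0$.
\end{itemize}
Then $R(\bt,\delta_\phi)\le R(\bt,\delta_{b_0})$ for all $\bt\in\R^2$.
\end{theorem}

\begin{proof}
Fix $t>0$ and put $g(z)=F(z)-F(z-t)$. For $x<y$, let $I=(x-t,x)$ and $J=(y-t,y)$.
Then
\[
g(x+\theta)g(y)-g(x)g(y+\theta)
=\int_I\!\int_J[f(v+\theta)f(w)-f(v)f(w+\theta)]\,dw\,dv .
\]
The square $(I\cap J)^2$ contributes zero by antisymmetry, and $v<w$ on the rest
of $I\times J$. Hence $g$ satisfies (A).

We have $\int_0^t h_\theta(z,u)\,du=f(z+\theta)g(z)+f(z)g(z+\theta)$. Use this
function in place of $h_\theta$ in \eqref{GL}, with $s=\phi(t)$ and
$D(z)=-W'(z-s)$. Again $D$ is positive to the left of $s$ and negative to its
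right, and \eqref{key} holds by Remark \ref{reuse}. Condition (iii) says that
$G_0\ge L_0$. Also $G_0+L_0>0$, since $P(U\le t)>0$ when $\theta_1=\theta_2$.
Therefore $G_0>0$ and $G_\theta\ge L_\theta$, that is,
\[
E_{\bt}[W'(Z-\phi(t));\,U\le t]\le0\qquad\text{for all }t>0 .
\]

Since $W'$ is nondecreasing, this remains true with any $r>\phi(t)$ in place of
$\phi(t)$. Fix $r<b_0$ and let $t$ increase to $\sup\{t>0:\phi(t)<r\}$. As $U$ has
no atoms, we obtain $E_{\bt}[W'(Z-r);\,\phi(U)<r]\le0$. (If the set is empty, this
is trivial.) Consequently
\[
R(\bt,\delta_{b_0})-R(\bt,\delta_\phi)
=-E_{\bt}\int_{\phi(U)}^{b_0}W'(Z-r)\,dr
=-\int_{-\infty}^{b_0}E_{\bt}[W'(Z-r);\,\phi(U)<r]\,dr\ \ge\ 0 .
\]
The passage to the limit is justified by $|W'(x)|\le W(x-1)+W(x+1)$, and Fubini's
theorem by $\int_{\phi(U)}^{b_0}|W'(Z-r)|\,dr\le W(Z-\phi(U))+W(Z-b_0)$.
\end{proof}

\section{Dominance under particular loss functions}\label{sec3}

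Under (A) the set $\{f>0\}$ is an interval. Indeed, if $x<y<w$ and $f(x)f(w)>0$,
then (A) with $\theta=w-y$ gives $f(y)>0$. For $u$ as in (B$_0$), let $Y_u$ have
density proportional to $f(z)f(z-u)$. The set where this density is positive is
also an interval, so $Y_u$ has a unique median $m(u)$, and
\begin{equation}\label{median}
P(Y_u<s)>\tfrac12\qquad\text{for every }s>m(u).
\end{equation}
At any other $u$ we set $m(u)=+\infty$.

Given (A) and (C3), assumption (B$_0$) thus holds for each of the three losses
considered by \citet{GPM23}. Theorem \ref{main} applies with
\[
c(u)=\begin{cases}
E[Y_u], & W(t)=t^2,\\[2pt]
\alpha^{-1}\ln E[e^{\alpha Y_u}], & W(t)=e^{\alpha t}-\alpha t-1,\ \alpha\ne0,\\[2pt]
m(u), & W(t)=|t| .
\end{cases}
\]

\section{Improvement under generalized Pitman closeness}\label{sec4}

The criterion of \citet{Pi37} is used here in the form given by \citet{Na90} and
\citet{Ku91}.

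\begin{definition}
For estimators $\delta_1,\delta_2$ with losses $W_i=W(\delta_i-\theta_{(2)})$, put
\[
GPN(\delta_1,\delta_2;\bt)=P_{\bt}(W_1<W_2)+\tfrac12P_{\bt}(W_1=W_2)
=\tfrac12+\tfrac12E_{\bt}[\sgn(W_2-W_1)] .
\]
We call $\delta_1$ Pitman closer than $\delta_2$ if this quantity is at least
$\frac12$ for all $\bt$ and exceeds $\frac12$ for some $\bt$.
\end{definition}

\citet[Theorem 4.4]{GPM23} obtain their result for this criterion from Chebyshev's
covariance inequality and two lemmas on medians. It also follows from the proof of
Theorem \ref{main}, with $D$ replaced by its sign. The continuity required below
is a consequence of (C2).

\begin{theorem}\label{pitman}
Assume (A) and (C1), and let $W$ be continuous at $0$. Given $\phi$, let
$\phi_1(u)=\min\{\phi(u),m(u)\}$. Then
$GPN(\delta_{\phi_1},\delta_\phi;\bt)\ge\frac12$ for all $\bt\in\R^2$, and the
inequality is strict exactly when $P_{\bt}(\phi(U)>m(U))>0$.
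\end{theorem}

\begin{proof}
Let $S=\{u>0:\phi(u)>m(u)\}$. For $u\in S$ put $a=m(u)$ and $b=\phi(u)$, and take
$D$ and $s$ as in the proof of Theorem \ref{main}. Replace $|D|$ by $1$ in
\eqref{GL}, so that
\[
2\,GPN(\delta_{\phi_1},\delta_\phi;\bt)-1=\int_S(G_\theta-L_\theta)\,du .
\]
As $z\downarrow a$, we have $W(z-a)\to0$, while eventually
$W(z-b)\ge W((a-b)/2)>0$. Hence $s>a$, and \eqref{median} gives $G_0>L_0$. By
Remark \ref{reuse}, \eqref{key} holds. As before, $G_\theta>L_\theta$ unless the
density of $U$ vanishes at $u$, in which case both are zero.
\end{proof}

\section{Applications}\label{sec5}

The losses in the two examples are bounded. They violate (C2), but Theorem
\ref{main} covers them.

\begin{example}
Let $f$ be the $N(0,\sigma^2)$ density and $W(t)=1-e^{-t^2}$. Then
$Y_u\sim N(u/2,\sigma^2/2)$ and
\[
E[W(Y_u-c)]=1-\frac{1}{\sqrt{1+\sigma^2}}
\exp\Big\{-\frac{(c-u/2)^2}{1+\sigma^2}\Big\},
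\]
so $c(u)=u/2$. Any $\delta_\phi$ that falls below $(X_1+X_2)/2$ with positive
probability is therefore dominated by $\max\{\delta_\phi,(X_1+X_2)/2\}$.
\end{example}

\begin{example}
Let $f(z)=e^{-z}$ for $z\ge0$ and $f(z)=0$ otherwise, and let $W(t)=1-e^{-|t|}$.
Then $Y_u-u$ is exponential with rate $2$. For an exponential variable $Y$ and
$c\ge0$,
\[
E[e^{-|Y-c|}]=\begin{cases}
(c+\frac12)e^{-c} & \text{if the rate is }1,\\[2pt]
2e^{-c}-\frac43e^{-2c} & \text{if the rate is }2 .
\end{cases}
\]
In both cases the expectation increases in $c$ on $(-\infty,0]$. Maximizing gives
$c_0=\frac12$ and $c(u)=u+\ln\frac43$. The event $U<\frac12-\ln\frac43$ has
positive probability for every $\bt$. Hence
\[
\max\big\{X_{(2)}-\tfrac12,\ X_{(1)}-\ln\tfrac43\big\}
\]
has strictly smaller risk than the natural estimator $X_{(2)}-\frac12$ at every
$\bt$.
\end{example}

\section{Conclusions}

The Stein-type theorem of \citet{GPM23} follows from the single inequality
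$G_\theta L_0\ge G_0L_\theta$, which reduces the comparison of risks to the case
$\theta_1=\theta_2$. The argument shows that convexity and differentiability of
the loss play no part in that theorem. With other weights, the same inequality
gives their Kubokawa-type class and their Pitman closeness theorem.

\end{document}
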